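# Stable Convex Regularization under the Robust Spark Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

An $s$-sparse regression vector is stably identifiable once every $2s$ columns of the design have singular values at least $c$. The Lasso needs more. We ask how much more is needed by the best convex penalty, allowing the penalty to depend on the design and on $s$. If the eigenvalues on sets of $2s$ columns are also bounded above, with ratio $K$, we construct a norm for which penalized least squares attains the usual Lasso rates, with constants depending only on the eigenvalue bounds. This covers every restricted isometry constant $\delta_{2s}<1$. The constants are $\exp\{O(K^2\log 2K)\}$, and against worst-case bounded errors a factor $\exp\{\Omega(\sqrt K)\}$ is unavoidable. Now suppose only that the robust spark exceeds some $\kappa\ge 2s$, and put $\rho=s/(c^2\kappa)$. For fixed $c$ and fixed $\rho\ge250$, we show that the best convex penalty amplifies worst-case bounded errors by $s^{\Theta(\rho)}$ on the least favorable design, when the number of covariates is unrestricted. Best subset selection amplifies them by at most $2+2/c$. Our norm is not claimed to be efficiently computable.

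Keywords: Convex regularization; High dimension; Model selection; Restricted isometry; Robust spark; Stability

## 1 Introduction

Sparse regression is usually carried out by penalized least squares, and a long-standing question is what is lost by taking the penalty to be convex. Fan and Lv (2013) compare convex and concave penalties on a thresholded parameter space, which is itself nonconvex. Their measure of collinearity is the robust spark $\kappa_c$, the smallest number of columns having a singular value below $c$. Fu and Fan (2014) start from the same measure to study stable adaptive model selection (SAMS). This procedure follows a Lasso-type path until a coefficient becomes large, fits the selected variables by least squares, and repeats on the residual. Their theory also assumes that the population Lasso solution behaves well when the signal is perturbed. It is natural to ask whether stability has to be assumed, or whether the robust spark already provides it for a well chosen convex penalty.

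For the Lasso (Tibshirani, 1996) the answer is known. Candès et al. (2006) and Bickel et al. (2009) prove stability under restricted isometry and restricted eigenvalue conditions. Cai and Zhang (2014) show that $\delta_{2s}<1/\sqrt2$ suffices, and the examples of Davies and Gribonval (2009) show that this constant cannot be raised. The arguments of Oliveira (2016) and Lecué and Mendelson (2017) show that a robust spark of order $s/c^2$ suffices without an upper eigenvalue bound. Nonconvex methods need less. Best subset selection needs only $\kappa_c>2s$, and $L_q$ minimization with small $q$ works whenever $\delta_{2s}<1$ (Sun, 2012; see also Foucart and Lai, 2009).

Less is known about other convex penalties. Traonmilin et al. (2021) show that, among penalties chosen without reference to the design, the $L_1$-norm is optimal for criteria based on restricted isometry. Zhang et al. (2017) prove lower bounds for coordinate-separable penalties, and Kelner et al. (2021) prove lower bounds for the $L_1$-norm composed with a linear map. These results leave open what a general convex penalty adapted to the design can do.

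We give upper and lower bounds for this whole class. First, when sparse eigenvalues are bounded on both sides, the barrier at $1/\sqrt2$ disappears. A suitable norm is stable for every $\delta_{2s}<1$, with constants free of $n$, $p$ and $s$. Second, the noise amplification of any convex penalty can be exponential in a power of the sparse condition number, whereas that of best subset selection is polynomial. Third, under the robust spark alone, no convex penalty improves on the order $s/c^2$ required by the Lasso for dimension-free stability. Below that order the amplification grows as a power of $s$, and we determine the exponent up to an absolute factor.

Our norm borrows its architecture from SAMS: identify some large coefficients, project their columns out, and repeat. The new step is to make each selection by maximizing linear functions of the fitted values, so that the entire loop defines one convex function. The selection rules use the square-root Lasso (Belloni et al., 2011) and a sorted $L_1$-norm (Bogdan et al., 2015). The lower bounds use trees in which each vector is the average of its successors. Such trees are a familiar obstruction to convexity in Banach space theory; see Cepedello Boiso (1998).

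The results concern what convexity permits, and they have limits. The norm requires an upper bound on $s$, its constants are large, and we give no efficient algorithm for it. Computational barriers in sparse regression are studied by Zhang et al. (2014). Our lower bounds are for worst-case bounded errors and make no claim about Gaussian risk.

Section 2 describes the penalty and our measure of stability. Section 3 states the results. Proofs are in the appendices.

## 2 Design-Adapted Convex Regularization

We work with the model

$$y=X\beta_0+\varepsilon, \tag{1}$$

where $X$ is a fixed $n\times p$ matrix whose columns $x_j$ have $L_2$-norm $\sqrt n$, and $\beta_0$ is $s$-sparse, meaning $\|\beta_0\|_0\le s$. We write $\|\cdot\|$ for the $L_2$-norm and $\|b\|_{(m)}$ for the sum of the $m$ largest values of $|b_j|$. The restriction of $b$ to a set $T$ is $b_T$, padded with zeros when needed.

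### 2.1 The penalty and a broad overview

The penalty is defined recursively. Its main ingredient is a *selector*, a family of pairs $(\phi,T)$ in which $\phi\in\mathbf R^n$ and $T$ is a set of $m$ variables. The family is arranged so that if $\phi$ nearly maximizes $\langle\phi,X\beta\rangle$ for a sparse $\beta$ with enough nonzero entries, then at least three quarters of $T$ consists of true variables.

**Construction of the norm**

0. Start with $A$, a rescaled copy of $X$, and the sparsity level $s$.

1. If the sparsity level is small enough for the Lasso, return twice the $L_1$-norm.

2. Otherwise, form a selector for $A$.

3. For each set $T$ of size $m$:

   (a) replace the columns outside $T$ by their least squares residuals on $A_T$;

   (b) lower the sparsity level by $\lceil3m/4\rceil$ and repeat from step 1 to obtain a norm $G_T$.

4. For a small weight $w_0>0$, return a multiple of
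$$b\mapsto\sup_{(\phi,T)}\big\{\langle\phi,Ab\rangle+w_0G_T(b_{T^c})\big\}.$$

Projecting out $m$ columns costs $m$ units of robust spark, while twice the sparsity level falls by at least $3m/2$. Thus identifiability is preserved at every stage. Each stage multiplies the constants by a fixed factor, so the number of stages controls the final bound.

### 2.2 An example with one true variable

Let $s=1$ and suppose that every pair of columns of $n^{-1/2}X$ has singular values at least $c$. All correlations between columns are then at most $1-c^2$ in magnitude. Consider

$$G(b)=\max_j\Big\{c^{-2}n^{-1}|x_j^\top Xb|+\sum_{i\ne j}|b_i|\Big\}.$$

If $\beta$ is supported on $j$, the maximum is attained at $j$. Keeping only that term at $\beta+h$ gives

$$G(\beta+h)-G(\beta)\ge\sum_{i\ne j}|h_i|-c^{-2}n^{-1/2}\|Xh\|.$$

Every noise variable is charged in full, while the true variable is charged only through the fitted values. The general construction has the same property.

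### 2.3 How to measure stability

Let $R:\mathbf R^p\to(-\infty,\infty]$ be convex. Its *solution path* is

$$\mathcal P_R(y)=\big\{b:\ R(b)<\infty,\ \ \|y-Xb\|\le\|y-Xb'\|\text{ whenever }R(b')\le R(b)\big\}.$$

This set contains the penalized least squares solutions for all positive tuning parameters, as well as their square-root versions. It also contains the best fitting minimizers of $R$ subject to a bound on the residual. Define the *amplification* of the design by

$$\mathcal A_s(X)=\inf_R\ \sup_{\|\beta_0\|_0\le s,\ \|\varepsilon\|\le\sqrt n}\ \ \inf_{b\in\mathcal P_R(y)}\Big\{\|b-\beta_0\|+n^{-1/2}\|X(b-\beta_0)\|\Big\}. \tag{2}$$

The penalty may depend on $X$, $s$ and the noise level, and an oracle who knows $\beta_0$ chooses the point on the path. A lower bound on (2) therefore applies to every tuning rule.

## 3 Theoretical properties

We use the following notion from Fan and Lv (2013).

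**Definition 1.** *For $c>0$, the robust spark $\kappa_c$ is the least number of nonzero entries of a vector $b$ with $n^{-1/2}\|Xb\|<c\|b\|$. If there is no such vector, $\kappa_c=p+1$.*

**Condition 1.** *There are an integer $\kappa\ge2s$ and a number $c\in(0,1]$ such that $\kappa_c>\kappa$. We write $\rho=s/(c^2\kappa)$.*

Under Condition 1, least squares over $s$-sparse vectors has loss at most $2+2/c$ in the sense of (2). This is the benchmark for convex penalties. Some results also use an upper bound.

**Condition 2.** *For some $\bar c\ge1$, we have $n^{-1/2}\|Xb\|\le\bar c\|b\|$ for all $2s$-sparse $b$. We write $K=\bar c^2/c^2$.*

A restricted isometry constant $\delta_{2s}<1$ gives both conditions, with $\kappa=2s$ and $K=(1+\delta_{2s})/(1-\delta_{2s})$.

**Theorem 1.** *Assume Condition 1. There is a norm $G$ on $\mathbf R^p$, not depending on $y$, such that $G\le\Lambda\|\cdot\|_1$ and*

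$$\|h\|_1\le G(\beta+h)-G(\beta)+\Lambda\sqrt{\kappa/n}\,\|Xh\| \tag{3}$$

*for every $s$-sparse $\beta$ and every $h\in\mathbf R^p$. The constant can be taken as follows.*

*(a) In general, $\Lambda=2(64s/c)^{2700\rho}$. If $\rho\le1/200$, one may take $\Lambda=2$ and $G=2\|\cdot\|_1$.*

*(b) If $\kappa=2s$ and Condition 2 holds, $\Lambda=2(64K)^{5\min\{s,\,4300K^2\}}$.*

Inequality (3) plays the role of the restricted eigenvalue condition. The case $\rho\le1/200$ is the known guarantee for the Lasso. In part (b), $\Lambda$ is bounded in terms of $K$ alone.

**Corollary 1.** *Let $G$ and $\Lambda$ be as in Theorem 1, and write $h=\widehat\beta-\beta_0$.*

*(a) Suppose $\|\varepsilon\|\le\delta\sqrt n$ and $\widehat\beta$ minimizes $G(b)$ subject to $\|y-Xb\|\le\delta\sqrt n$. Then $\|h\|+n^{-1/2}\|Xh\|\le4\Lambda\delta/c$. In particular, $\mathcal A_s(X)\le4\Lambda/c$.*

*(b) Suppose $\lambda>0$, $\lambda\ge2n^{-1}\|X^\top\varepsilon\|_\infty$, and $\widehat\beta$ minimizes $(2n)^{-1}\|y-Xb\|^2+\lambda G(b)$. Then*

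$$n^{-1/2}\|Xh\|\le2\Lambda\lambda\sqrt\kappa,\qquad\|h\|_1\le\Lambda^2\lambda\kappa,\qquad\|h\|\le2\Lambda^2\lambda\sqrt\kappa/c.$$

*If also $\tau>2\Lambda^2\lambda\sqrt\kappa/c$ and every nonzero $|\beta_{0j}|$ is at least $2\tau$, then $\{j:|\widehat\beta_j|\ge\tau\}=\operatorname{supp}(\beta_0)$.*

For $\varepsilon\sim N(0,\sigma^2I_n)$, the choice $\lambda=4\sigma\sqrt{(\log p)/n}$ is valid with probability at least $1-2/p$. For fixed $c$ and $\bar c$, one convex fit therefore attains the rate $\sigma\sqrt{s(\log p)/n}$ in both prediction and estimation. Thresholding it at a large multiple of that rate selects the true model when the nonzero coefficients are at least twice the threshold. No assumption on the Lasso path is needed, and $s$ may diverge.

We next show that convexity forces large constants. The obstruction is a finite set of sparse vectors, each of which can be replaced by an average of the others with little change in the fit.

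**Proposition 1.** *Let $Z$ have $p$ columns of unit norm, and let $\Gamma\ge2$. Let $\mathcal F$ be a finite nonempty set of $s$-sparse vectors. Suppose that each $\beta\in\mathcal F$ has a vector $h_\beta\ne0$ with*

$$\beta+h_\beta\in\operatorname{conv}\mathcal F,\qquad\|Zh_\beta\|\le\|h_\beta\|/\Gamma. \tag{4}$$

*Put $\eta=\Gamma^{-1/2}$ and*

$$X=\sqrt n\begin{pmatrix}\sqrt{1-\eta^2}\,Z\\ \eta I_p\end{pmatrix}, \tag{5}$$

*where $n$ is the total number of rows. Then $\mathcal A_s(X)\ge\sqrt\Gamma$.*

The difficulty is to make $\Gamma$ large while keeping the robust spark large. Appendix B does this by nesting $L$ trees, so that their effects multiply.

**Theorem 2.** *(a) Let $\kappa\ge2s$ and suppose $\rho=s/(c^2\kappa)$ satisfies $250\le\rho\le s$. For some $n$ and $p$, there is a design satisfying Condition 1 with*

$$\mathcal A_s(X)\ge(60s/\rho)^{\rho/1500}.$$

*(b) Let $L\ge1$ be an integer and $s\ge2(L+1)$. For some $n$ and $p$, there is a design satisfying Conditions 1 and 2 with $\kappa=2s$, $c=1/\{88(L+1)\}$ and $\bar c=\sqrt3$, such that $\mathcal A_s(X)\ge2^{L/2}$.*

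In part (b), $L$ has the order of $\sqrt K$. Best subset selection has loss $O(\sqrt K)$ on this design, while every convex penalty has worst-case loss $\exp\{\Omega(\sqrt K)\}$. We do not close the gap between this exponent and the exponent $K^2\log 2K$ of Theorem 1.

Both designs have $n>p$. In part (b), $p$ is polynomial in $s$ for fixed $L$. In part (a), $\log p$ is polynomial in $s$ for fixed $c$ and $\rho$.

Taking logarithms in Corollary 1(a) and Theorem 2(a) gives matching orders under the robust spark alone.

**Corollary 2.** *Fix $c$ and the ratio $\kappa/s\ge2$. Let $\mathcal A_s^*$ be the supremum of $\mathcal A_s(X)$ over designs of all sizes satisfying Condition 1. If $\rho\le1/200$, then $\mathcal A_s^*\le8/c$. If $\rho\ge250$, then*

$$\frac{\rho}{1500}\le\liminf_{s\to\infty}\frac{\log\mathcal A_s^*}{\log s}\le\limsup_{s\to\infty}\frac{\log\mathcal A_s^*}{\log s}\le2700\rho.$$

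## A Proofs of main results

### A.1 Proof of Theorem 1

Fix $s$, $\kappa\ge2s$ and $a\in(0,1]$, and put

$$k=\lfloor a^2\kappa/200\rfloor,\qquad d=\lceil\kappa/4\rceil.$$

Call a triple $(A,q,s')$, with $q$ and $s'$ integers, *admissible* if

- $0\le s'\le s$, $q\ge2s'$ and $q-s'\ge\kappa/3$;
- $A$ has at least $q$ columns, each of norm at most one;
- $\|Ax\|\ge a\|x\|$ for every $q$-sparse $x$.

Call it *two-sided* if, in addition, $\|Ax\|\le\|x\|$ for every $q$-sparse $x$. Since $q-s'-3k$ is an integer at least $\kappa/4$, we have $s'+3k+d\le q$.

The first lemma collects standard consequences of Maurey's sampling argument.

**Lemma 1.** *Let $(A,q,s')$ be admissible.*

*(i) If $j\ge1$ and $|U|+j\le q$, then $a\|h\|\le\|Ah\|+\|h_{U^c}\|_1/\sqrt j$ for all $h$.*

*(ii) If $|U|\le s'+3k$ and $u$ is supported on $U$, there is a vector $w$ with $\|w\|\le\|u\|/a$ such that $A^\top w$ equals $u$ on $U$ and is bounded in magnitude by $\|u\|/(a\sqrt d)$ off $U$.*

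*(iii) If $|T|\le k$, then $\|h_T\|_1\le\sqrt\kappa\|Ah\|/14+\|h\|_1/7$.*

*(iv) If $x$ is $(2s'+2k)$-sparse, then $\|Ax\|\ge a\|x\|/2$.*

*Proof.* For (i), we may assume $h_{U^c}\ne0$. Draw $j$ independent indices $i\notin U$ with probabilities proportional to $|h_i|$. Let $\tilde h$ be $h_U$ plus the average of the vectors $\|h_{U^c}\|_1\operatorname{sgn}(h_i)e_i$. Then $\tilde h$ is $q$-sparse, $E\tilde h=h$, and $E\|A(\tilde h-h)\|^2\le\|h_{U^c}\|_1^2/j$. The claim follows from $a\|h\|\le aE\|\tilde h\|\le E\|A\tilde h\|$.

For (ii), consider the compact convex set of vectors $A^\top w+e$ with $\|w\|\le\|u\|/a$, $e_U=0$ and $\|e\|_\infty\le\|u\|/(a\sqrt d)$. By (i), its support function dominates $h\mapsto\langle u,h\rangle$. Hence the set contains $u$.

Part (iii) follows from $\|h_T\|_1\le\sqrt k\|h\|$ and (i) with $U=\emptyset$ and $j=d$.

Part (iv) is immediate if $k=0$. Otherwise let $U$ index the $q-2k\ge\kappa/4$ largest entries of $x$. At most $4k$ nonzero entries remain, each bounded by $2\|x\|/\sqrt\kappa$. With $j=2k$, the last term in (i) is at most $\sqrt{32k/\kappa}\,\|x\|\le0.4a\|x\|$. ∎

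Now let $s'>k$ and $1\le m\le k+1$. A *selector of size $m$ and bound $M$* is a family of pairs $(\phi,T)$ with $|T|=m$ that has three properties.

- It is closed under $\phi\mapsto-\phi$, and every set of size $m$ occurs in it.
- Every member satisfies $\|\phi\|\le M\sqrt\kappa$ and $\|A^\top\phi\|_\infty\le M$.
- For every member and every $\beta$ with $k<\|\beta\|_0\le s'$,

$$\sup_{(\phi^*,T^*)}\langle\phi^*,A\beta\rangle-\langle\phi,A\beta\rangle\ \ge\ \Delta-m\nu/16,\qquad\Delta=\|\beta\|_{(m)}-\|\beta_T\|_1. \tag{6}$$

Here and below, $\nu>0$ is the $m$th largest value of $|\beta_j|$.

**Lemma 2.** *Let $(A,q,s')$ be admissible with $s'>k$.*

*(a) If $k\ge1$, there is a selector of size $m=k$ and bound $11000s^3/a^2$.*

*(b) If the triple is two-sided and $\kappa=2s$, there is a selector of size $m=\max\{1,\lfloor a^2(k+1)/16\rfloor\}$ and bound $1300/a^5$.*

*Proof of (a).* Members are formed by making the following choices in all possible ways.

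1. Choose $(\theta,z)$ with $\|\theta\|\le\sqrt\kappa$, $\|A^\top\theta-z\|_\infty\le1$, $\|z\|_\infty\le1$ and $\|z\|_1\le m$. Put $U=\{j:|z_j|>1/2\}$, so that $|U|\le2k$. Let $Q$ project onto the orthogonal complement of the columns of $A_U$.
2. Choose an $s'$-sparse $x$, vanishing on $U$, with $\|QAx\|\le1$. Put $\psi=QAx$.
3. Choose a set $T$ of size $m$ and a sign vector $u$ on $T$. Choose $w$ as in Lemma 1(ii) for the set $V=U\cup\operatorname{supp}(x)\cup T$. Then $\|w\|\le\sqrt\kappa$ and $\|A^\top w\|_\infty\le1$.

With $M_0=576s^3/a^2$, set $\phi=8M_0\theta+M_0\psi+w$. Then $\|\phi\|\le10M_0\sqrt\kappa$ and $\|A^\top\phi\|_\infty\le18M_0$. It remains to prove (6).

Fix $\beta$ and let $T_0$ index its $m$ largest entries. Put $\Omega(b)=\|b\|_1+\|b\|_{(m)}$. Let $b$ minimize $\Omega(b)+\sqrt\kappa\|A(\beta-b)\|$, with minimum $N$. By duality, $N$ is the maximum of $\langle\theta,A\beta\rangle$ over the choices in step 1.

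Write $h=b-\beta$. We have $N\le\Omega(\beta)$, $\Omega(b)\ge2\|b_{T_0}\|_1+\|b_{T_0^c}\|_1$ and $\|\beta_{T_0^c}\|_1\le s\nu$. Hence

$$\|h\|_1-3\|h_{T_0}\|_1+\sqrt\kappa\|Ah\|\le2s\nu.$$

Lemma 1(iii) gives $\|h\|_1\le4s\nu$. In particular, the $m$th largest value $\mu$ of $|b_j|$ is at most $5s\nu$.

Fix a member and put $B_1=N-\langle\theta,A\beta\rangle$. Since $\|b\|_{(m)}=m\mu+\sum_j(|b_j|-\mu)_+$,

$$B_1\ge\|b\|_{(m)}-\langle z,b\rangle\ge\tfrac12\sum_{j\notin U}(|b_j|-\mu)_+.$$

Summing $|\beta_j|\le(|b_j|-\mu)_++\mu+|h_j|$ over $\operatorname{supp}(\beta)\setminus U$ gives

$$t:=\|QA\beta\|\le\|\beta_{U^c}\|_1\le2B_1+9s^2\nu. \tag{7}$$

Next put $B_2=t-\langle\psi,A\beta\rangle\ge0$. Then $\|QA(\beta-tx)\|^2\le2tB_2$. The vector $QA(\beta-tx)$ is the image under $A$ of a $(2s'+2k)$-sparse vector that agrees with $\beta$ off $V$. By Lemma 1(iv), $\|\beta_{V^c}\|_1\le\sqrt{8stB_2}/a$. Therefore

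$$\langle w,A\beta\rangle\le\|\beta_T\|_1+\sqrt{8stB_2}/a\le\|\beta_T\|_1+M_0B_2+t/(288s^2).$$

Consider the competing member that keeps $(\theta,z)$ and uses $x=\beta_{U^c}/t$, the set $T_0$, and the signs of $\beta$. If $t=0$, then $\beta_{U^c}=0$ and we use $x=0$. The inner product of this competitor with $A\beta$ is

$$8M_0\langle\theta,A\beta\rangle+M_0t+\|\beta\|_{(m)}.$$

It exceeds $\langle\phi,A\beta\rangle$ by at least $\Delta-t/(288s^2)$. This proves (6) when $t\le18s^2\nu$.

Otherwise (7) gives $t\le4B_1$. Form a second competitor in the same way from a pair $(\theta,z)$ attaining $N$. Its value is at least $8M_0N+\|\beta\|_{(m)}$, which exceeds the value of the first competitor by at least $8M_0B_1-M_0t\ge M_0t$. Thus (6) holds in this case too.

*Proof of (b).* Put $\gamma=\sqrt{k+1}/2$, so that $a\sqrt s/20\le\gamma\le\sqrt s/2$. For $\beta$ with $k<\|\beta\|_0\le s'$, let $b$ minimize

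$$\|b\|_1+\gamma\|A(\beta-b)\|. \tag{8}$$

The optimality conditions give a vector $\theta$ with $\|\theta\|\le\gamma$, $A^\top\theta\in\partial\|b\|_1$ and $\langle\theta,A(\beta-b)\rangle=\gamma\|A(\beta-b)\|$.

The set $I=\{j:|(A^\top\theta)_j|>1/2\}$ contains $\operatorname{supp}(b)$. It has at most $k$ elements, since $k+1$ of them would give $\|\theta\|^2>(k+1)/4$ by the upper eigenvalue bound. Thus $\beta-b$ is nonzero and $q$-sparse, and we can write

$$\beta=b+tv,\qquad\theta=Av,\qquad\|\theta\|=\gamma,\qquad t=\|A(\beta-b)\|/\gamma>0.$$

Let $U=\operatorname{supp}(\beta)\cup I$, and let $T$ index the $m$ largest entries of $\beta$. Take $w$ from Lemma 1(ii) for $U$ and $u=\operatorname{sgn}(\beta_T)$. Then

$$\|w\|\le\sqrt m/a,\qquad\|A^\top w\|_\infty\le2/a,\qquad\langle w,A\beta\rangle=\|\beta\|_{(m)}.$$

The selector consists of all pairs $(\phi,T)$ obtained in this way, with $\phi=1284a^{-5}\theta+w$. The first two properties follow directly, so we turn to (6).

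We first show that

$$t\le40\nu/a. \tag{9}$$

If $m=1$, comparing $b$ with $0$ in (8) gives $\|A(\beta-b)\|\le\sqrt s\,\nu$. If $m\ge2$, then $\sqrt m/a\le\gamma/2\le\sqrt d$, so $\|w\|\le\gamma/2$ and $\|A^\top w\|_\infty\le1$. Hence

$$\|b\|_1\ge\langle w,Ab\rangle\ge\|\beta_T\|_1-\gamma\|A(\beta-b)\|/2.$$

Comparing $b$ with $\beta_T$ in (8) now gives $\|A(\beta-b)\|\le2\|A\beta_{T^c}\|\le2\sqrt s\,\nu$. In both cases (9) follows.

Let primes denote the quantities belonging to another member, and let $O$ be the complement of $U'$. Then

$$B:=\langle\theta-\theta',A\beta\rangle=\sum_j\big\{|b_j|-b_j(A^\top\theta')_j\big\}+\frac t2\|\theta-\theta'\|^2\ge\frac12\|b_O\|_1+\frac{ta^2}8\|v_O\|^2.$$

The last step uses $v'_O=0$ and Lemma 1(iv) applied to $v-v'$. Since $v_O$ is $q$-sparse, (9) yields

$$\begin{aligned}
\langle w',A\beta\rangle&\le\|\beta_{T'}\|_1+(2/a)\|b_O\|_1+(\sqrt m/a)\,t\|v_O\|\\
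&\le\|\beta_{T'}\|_1+4B/a+\sqrt{320m\nu B/a^5}\\
&\le\|\beta_{T'}\|_1+m\nu/16+1284B/a^5.
\end{aligned}$$

Therefore $\langle\phi-\phi',A\beta\rangle\ge\|\beta\|_{(m)}-\|\beta_{T'}\|_1-m\nu/16$. This is (6) for the member $(\phi',T')$. ∎

We now build the norm. Take $m$ and $M$ from either part of Lemma 2, and restrict attention to two-sided triples when using part (b). Put

$$g=\lceil3m/4\rceil,\qquad s_\ell=s-\ell g,\qquad q_\ell=\kappa-\ell m.$$

Let $\ell_*$ be the first $\ell\ge0$ with $s_\ell\le k$. Since $g\le k+1$, we have $s_{\ell_*}\ge0$ and so $\ell_*\le s/g$. For $\ell\le\ell_*$, the inequality $m-g\le g/3$ gives $q_\ell\ge2s_\ell$ and $q_\ell-s_\ell\ge\kappa-4s/3\ge\kappa/3$.

Set $\Lambda_\ell=2\{96Ms/(am)\}^{\ell_*-\ell}$. We prove by downward induction that every admissible $(A,q_\ell,s_\ell)$ has a norm $G\le\Lambda_\ell\|\cdot\|_1$ with

$$G(\beta+h)-G(\beta)\ge\|h\|_1-\Lambda_\ell\sqrt\kappa\|Ah\|\quad\text{whenever }\|\beta\|_0\le\max\{s_\ell,k\}. \tag{10}$$

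For $\ell=\ell_*$, take $G=2\|\cdot\|_1$. With $S=\operatorname{supp}(\beta)$, the left side of (10) is at least $2\|h\|_1-4\|h_S\|_1$. Lemma 1(iii) then gives (10).

Let $\ell<\ell_*$ and write $\Lambda=\Lambda_{\ell+1}$. For $|T|=m$, let $P_T$ project onto the span of $A_T$, and put $A^{(T)}=(I-P_T)A_{T^c}$. Since $\|A^{(T)}x\|=\min_u\|A_Tu+A_{T^c}x\|$, the triple $(A^{(T)},q_{\ell+1},s_{\ell+1})$ is admissible. It is two-sided if the original triple is. Let $G_T$ be its norm. With $\epsilon=m/(16s)\le1/16$, define

$$F(b)=\sup_{(\phi,T)}\big\{\langle\phi,Ab\rangle+(\epsilon/\Lambda)G_T(b_{T^c})\big\}.$$

This function is convex, symmetric and positively homogeneous, and it is bounded by $(M+1)\|b\|_1$. It dominates $(\epsilon/\Lambda)G_T(b_{T^c})$ for every $T$. Since there are more than $m$ columns, $F$ is a norm.

Fix $\beta$ with $\|\beta\|_0\le s_\ell$. Choose a member $(\phi,T)$ whose term is within $\xi>0$ of $F(\beta)$. We claim that, for small $\xi$,

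$$\|\beta_{T^c}\|_0\le\max\{s_{\ell+1},k\}. \tag{11}$$

This is clear if $\|\beta\|_0\le k$. Otherwise take $\xi\le m\nu/16$. By (6) and $G_T\le\Lambda\|\cdot\|_1$,

$$\Delta-m\nu/16\le\epsilon\|\beta_{T^c}\|_1+\xi\le\epsilon(s\nu+\Delta)+m\nu/16.$$

Thus $\Delta\le m\nu/5$. If $T$ contains $j$ zero coordinates of $\beta$, then $\Delta\ge j\nu$. Hence $T$ contains at least $g$ nonzero coordinates, which proves (11).

We may therefore apply the induction hypothesis to $G_T$ at $\beta_{T^c}$. Using $\|A^{(T)}h_{T^c}\|\le\|Ah\|$, we get

$$F(\beta+h)-F(\beta)+\xi\ge(\epsilon/\Lambda)\|h_{T^c}\|_1-(M+1)\sqrt\kappa\|Ah\|.$$

Lemma 1(i) with $U=T$ and $j=d$ gives $\|h_T\|_1\le(\sqrt\kappa\|Ah\|+2\|h_{T^c}\|_1)/a$. It follows that $\|h_{T^c}\|_1\ge(a/3)\|h\|_1-\sqrt\kappa\|Ah\|$. Substituting this and letting $\xi\to0$,

$$F(\beta+h)-F(\beta)\ge\frac{a\epsilon}{3\Lambda}\|h\|_1-2M\sqrt\kappa\|Ah\|.$$

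The norm $G=3\Lambda F/(a\epsilon)$ completes the induction, because $6M\Lambda/(a\epsilon)=\Lambda_\ell$.

For part (b) of the theorem, take $A=X/(\bar c\sqrt n)$ and $a=K^{-1/2}$. Here $m\ge a^2(k+1)/32\ge a^4s/3200$. Hence $\ell_*\le\min\{s,4300K^2\}$ and $96Ms/(am)\le(64K)^5$. Since $\bar c\ge1$, (10) at $\ell=0$ implies (3).

For part (a), take $A=X/\sqrt n$ and $a=c$. There are three cases.

- If $\rho\le1/200$, then $k\ge s$ and $\ell_*=0$.
- If $k\ge1$, then $m=k\ge c^2\kappa/400$. Hence $\ell_*\le540\rho$ and $96Ms/(am)\le(64s/c)^5$.
- If $k=0$, then $s<200\rho$. Condition 2 always holds with $\bar c^2=2s$, so part (b) gives a constant at most $2(128s/c^2)^{5s}\le2(64s/c)^{2000\rho}$.

This completes the proof of Theorem 1.

### A.2 Proof of Corollary 1

Write $D=n^{-1/2}\|Xh\|$. Lemma 1(i), with $U=\emptyset$ and $j=\kappa$, gives

$$c\|h\|\le D+\|h\|_1/\sqrt\kappa. \tag{12}$$

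In part (a), $D\le2\delta$ and $G(\widehat\beta)\le G(\beta_0)$. Thus (3) gives $\|h\|_1\le2\Lambda\sqrt\kappa\,\delta$. The stated bound follows from (12), $\Lambda\ge2$ and $c\le1$. A minimizer with the smallest residual belongs to $\mathcal P_G(y)$, which gives the bound on $\mathcal A_s(X)$.

In part (b), compare the objective at $\widehat\beta$ and $\beta_0$ and apply (3). This gives

$$\tfrac12D^2+\tfrac12\lambda\|h\|_1\le\Lambda\lambda\sqrt\kappa\,D.$$

The first two bounds follow, and the third follows from (12). The selection statement holds because $\|h\|_\infty<\tau$.

### A.3 Proof of Proposition 1

Write $A=X/\sqrt n$, and let $E>\mathcal A_s(X)$ be finite. Choose a penalty $R$ for which the supremum in (2) is below $E$.

For $t>0$ and $\beta\in\mathcal F$, take the signal $t\beta$ and the error $\sqrt n\,e_\beta$, where $e_\beta=Ah_\beta/\|Ah_\beta\|$. The corresponding path contains a point $b_\beta=t\beta+d_\beta$ with $\|d_\beta\|+\|Ad_\beta\|\le E$.

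Let $\beta$ maximize $R(b_\beta)$ over $\mathcal F$. Every $b_{\beta'}$ lies in the convex set $\{R\le R(b_\beta)\}$, over which $b_\beta$ minimizes its own residual. Hence

$$\langle e_\beta-Ad_\beta,\ A(b_{\beta'}-b_\beta)\rangle\le0\qquad\text{for all }\beta'\in\mathcal F.$$

Average these inequalities with weights representing $\beta+h_\beta$, and divide by $t$. This gives

$$\|Ah_\beta\|\le\langle Ad_\beta,Ah_\beta\rangle+2E(1+E)/t.$$

The left side is at least $\eta\|h_\beta\|$. By (4) and (5),

$$\langle Ad_\beta,Ah_\beta\rangle\le\|Ad_\beta\|\,\|Zh_\beta\|+\eta^2\|d_\beta\|\,\|h_\beta\|\le\eta^2E\|h_\beta\|.$$

Since $\mathcal F$ is finite, $\|h_\beta\|$ is bounded away from zero. Letting $t\to\infty$ yields $E\ge1/\eta=\sqrt\Gamma$.

### A.4 Proof of Theorem 2

We use the following lemma, which is proved in Appendix B.

**Lemma 3.** *Let $L\ge1$, $r\ge2$, $m\ge2$ and $\kappa\ge4m$ be integers. Let $\alpha>0$ satisfy $\alpha^2\le1/(4\max\{r,m\})$. There is a matrix $Z$ with at least $\kappa$ columns, all of unit norm, such that*

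$$\frac{m^2\alpha^2}{15\kappa}\|b\|^2\le\|Zb\|^2\le(2+2r\alpha^2\kappa)\|b\|^2\quad\text{for all }\kappa\text{-sparse }b. \tag{13}$$

*There is also a finite set $\mathcal F$ of $(L+1)m$-sparse vectors satisfying (4) with $\Gamma=(r/2)^{L/2}/(2\alpha\sqrt m)$.*

When $\Gamma\ge2$, passing from $Z$ to $n^{-1/2}X$ in (5) preserves the unit columns and the upper bound in (13). It reduces the lower bound by at most a factor of two.

For part (a), take

$$r=m=\lceil120c^2\kappa\rceil,\qquad\alpha^2=1/(4m),\qquad L=\lfloor s/m\rfloor-1.$$

Since $c^2\kappa\ge1$, we have $m\le121c^2\kappa$. Thus $s/m\ge\rho/121\ge2$, $\kappa\ge4m$, and $L\ge s/(3m)\ge\rho/363$. Moreover $\Gamma=(m/2)^{L/2}\ge2$. The lower eigenvalue bound for $n^{-1/2}X$ is $m/(120\kappa)\ge c^2$. Proposition 1 gives

$$\mathcal A_s(X)\ge(m/2)^{L/4}\ge(60s/\rho)^{\rho/1500}.$$

For part (b), take

$$\kappa=2s,\qquad m=\lfloor s/(L+1)\rfloor,\qquad r=8,\qquad\alpha^2=1/(16\kappa).$$

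Then $4\le\kappa/m\le4(L+1)$ and $\Gamma\ge2^{L+2}$. The sparse eigenvalues of $X^\top X/n$ lie between $1/\{7680(L+1)^2\}$ and $3$. Proposition 1 completes the proof.

## B Technical details for Lemma 3

We repeatedly use the vertices $\xi_1,\dots,\xi_J$ of a regular simplex. These are unit vectors with sum zero, and

$$\Big\|\sum_jf_j\xi_j\Big\|^2=\frac J{J-1}\Big\{\|f\|^2-\frac1J\Big(\sum_jf_j\Big)^2\Big\}. \tag{14}$$

The quantity in braces is at least $\|f\|^2/2$ when $f$ has at most $J/2$ nonzero entries. Different simplices are always placed in orthogonal subspaces.

**The matrix.** Put $J=2\kappa$ and $\omega=(2r)^{-1/2}$. A *slot* is a nonempty word over $\{1,\dots,r\}$ of length at most $L$. A slot $x=\pi t$, with last letter $t$, has up to two predecessors:

- the left predecessor $\pi(t-1)$ if $t>1$, joined by an edge of weight $1$;
- the lower predecessor $xr$ if $|x|<L$, joined by an edge of weight $\omega$.

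The slots form a tree whose root is the one-letter word $r$. The subtree of $x$ consists of $x$ and its iterated predecessors. The weight of a slot in this subtree is the product of the edge weights on its path to $x$.

Two bounds follow by induction on $L-|x|$. First, the squared weights in a subtree sum to at most $2r$, because $r(1+2r\omega^2)=2r$. Second, the squared weights on any antichain of a subtree sum to at most $2$. Indeed, an antichain contains at most one of $\pi1,\dots,\pi t$, and $1+2r\omega^2=2$.

A *label* $u$ at $x$ assigns a number in $\{1,\dots,J\}$ to each slot in the subtree of $x$. Its restrictions to the subtrees of the predecessors are labels $u^-$ and $u^\downarrow$. For each group of $J$ labels at $x$ that differ only at $x$, let the vectors $\xi_u$ form a simplex. Define

$$v_u=v_{u^-}+\omega v_{u^\downarrow}+\xi_u, \tag{15}$$

omitting the terms for missing predecessors. The first weight bound gives $\|v_u\|^2\le2r$.

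For each label, take a further simplex $\zeta_{u,1},\dots,\zeta_{u,m}$. The columns of $Z$ are the unit vectors

$$z_{u,i}=\alpha v_u+(1-\alpha^2\|v_u\|^2)^{1/2}\zeta_{u,i},\qquad i=1,\dots,m.$$

Note that $1-\alpha^2\|v_u\|^2\ge1/2$. If $\mathbf 1_u$ is the indicator of the block of $u$, then $Z\mathbf 1_u=m\alpha v_u$.

**The eigenvalue bounds.** Let $b$ be $\kappa$-sparse, and put

$$f_u=\sum_ib_{u,i},\qquad D=\|b\|^2-\|f\|^2/m.$$

By (14), $\|Zb\|^2\le2r\alpha^2\|b\|_1^2+2D$. This gives the upper bound in (13).

For the lower bound, expand $\sum_uf_uv_u=\sum_uC_u\xi_u$ using (15). Here $C_u$ is the sum of $f_{u'}$ over the labels $u'$ extending $u$, including $u$ itself, each multiplied by the corresponding path weight. At each slot at most $\kappa=J/2$ of the $C_u$ are nonzero. Hence (14) gives

$$\|Zb\|^2\ge(\alpha^2\|C\|^2+D)/2. \tag{16}$$

Call a label *heavy* if its block has more than $m/2$ nonzero entries, and *light* otherwise. The number $H$ of heavy labels is at most $2\kappa/m$. On a light block, $f_u^2/m$ is at most half the squared norm of the block. Therefore

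$$\|b_{\rm light}\|^2\le2D,\qquad\|b\|^2\le2D+\|f_{\rm heavy}\|^2/m. \tag{17}$$

Call a label *marked* if it is a restriction of a heavy label, possibly itself. Each slot has at most $H$ marked labels. For a heavy label $u$,

$$f_u=C_u-\sum_{w\text{ marked}}\omega_{uw}C_w-\sum_{w\text{ unmarked}}\omega_{uw}C_w, \tag{18}$$

where $w$ runs over the extensions of $u$ to the next slot toward the root, and $\omega_{uw}\in\{1,\omega\}$ is the edge weight. We bound the three terms as vectors indexed by the heavy labels.

The first term has norm at most $\|C\|$. The second has at most $H$ summands for each $u$, and each $w$ occurs for at most two labels $u$. Its norm is therefore at most $\sqrt{2H}\|C\|$.

In the third term, expand $C_w$ in terms of the $f_{u'}$. Only light labels $u'$ occur, because $w$ is unmarked. For a fixed $u'$, the heavy labels that receive a contribution lie on an antichain of the subtree of $u'$. To see this, suppose one of them were a proper restriction of another. The extension of the first to its next slot, taken along $u'$, would then be marked, which is a contradiction. By the second weight bound and the triangle inequality, the third term has norm at most

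$$\sqrt2\,\|f_{\rm light}\|_1\le\sqrt{2\kappa}\,\|b_{\rm light}\|\le2\sqrt{\kappa D}.$$

Since $\kappa/m\ge4$, these bounds give

$$\|f_{\rm heavy}\|\le2.5\sqrt{\kappa/m}\,\|C\|+2\sqrt{\kappa D}.$$

Combining this with (16), (17) and the Cauchy–Schwarz inequality,

$$\|b\|^2\le\Big\{4+\frac\kappa m\Big(8+\frac{12.5}{m\alpha^2}\Big)\Big\}\|Zb\|^2\le\frac{15\kappa}{m^2\alpha^2}\|Zb\|^2.$$

The last step uses $\kappa/m\ge4$ and $m\alpha^2\le1/4$. This proves (13).

**The set $\mathcal F$.** Order the slots recursively: first the subtree of the left predecessor, then the subtree of the lower predecessor, then the slot itself. Process them one at a time in this order. A processed slot is *live* until the next slot toward the root is processed.

Between $\pi t$ and $\pi(t+1)$ only longer words are processed. For nonempty $\pi$, the slot $\pi r$ is followed immediately by $\pi$. Hence at most one slot of each length is live at any time.

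Give slot $x$ the coefficient $\lambda_x=\omega^{-(L-|x|)}\ge1$, and write $\lambda_*=\omega^{-(L-1)}$ for the coefficient of the root. Let $N\ge r^L/2$ be the number of slots having a left predecessor. The set $\mathcal F$ consists of the vectors

$$\beta=\sum_{x\text{ live}}\lambda_x\mathbf 1_{u_x}+(1-i/N)\lambda_*\mathbf 1_{u_*}. \tag{19}$$

Here the time ranges over all moments before the root is processed, including the initial moment. The labels $u_x$ at the live slots and $u_*$ at the root are arbitrary. The integer $i$ counts the processed slots that have a left predecessor. Each such vector is $(L+1)m$-sparse.

Given (19), let $x$ be the next slot. Its predecessors are live. Remove their terms and insert $\lambda_x\mathbf 1_u$, where $u$ is any of the $J$ labels at $x$ extending their labels. Increase $i$ by one if $x$ has a left predecessor. All $J$ resulting vectors belong to $\mathcal F$. In particular, if $x$ is the root, the old root term vanishes and the result is $\lambda_*\mathbf 1_u$, which has the form (19) at the initial moment.

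Let $\beta+h_\beta$ be the average of these $J$ vectors. Since the $J$ vectors $\xi_u$ sum to zero, (15) shows that the removed and inserted terms have the same average image under $Z$. There are two cases.

If $x$ has no left predecessor, then $Zh_\beta=0$ and $h_\beta\ne0$.

If $x$ has a left predecessor, then $h_\beta$ equals $-\lambda_x$ on the block of that predecessor's label, so $\|h_\beta\|\ge\sqrt m$. Moreover,

$$\|Zh_\beta\|=\frac{\lambda_*}N\,m\alpha\|v_{u_*}\|\le2m\alpha(2/r)^{L/2}=\sqrt m/\Gamma.$$

Thus (4) holds in both cases, and the proof is complete.
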